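# Hermite zeros and minimax laws for displaced Gaussian factorial moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We find how many copies are needed to estimate the $n$th photon-number factorial moment of an arbitrary single-mode Gaussian state. The loss is squared relative error, and the mean photon number is at least a known $a>0$. For centered states and $n\ge2$, Schubr obtained the budget $(1+a^{-1})^2n^2$ for collective and heterodyne measurements alike. We show that neither this budget nor this equivalence extends to unknown displacement. Uniformly in $n\ge2$ and $a>0$, the collective budget has order $(1+a^{-1})(n+n^2/a)^2$, and single-copy photon counting combined with heterodyne attains it. Heterodyne alone, and the best Wigner-positive measurement, need a further factor of order $1+a^{-1}$. For $a\le1$ the two budgets are $n^4/a^3$ and $n^4/a^4$. In dim light the hard states are tuned to the largest zero $\xi_n$ of the Hermite polynomial $\mathrm{He}_n$. If $a\to0$ and the copy count satisfies $Na^3/\xi_n^8\to\lambda\in(0,\infty)$, the collective minimax risk converges to $(1+\sqrt{8\lambda})^{-2}$, whether $n\ge2$ is fixed or grows.

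**Keywords.** Gaussian quantum states; factorial moments; minimax estimation; antibunching; Hermite zeros.
**MSC 2020.** 62C20, 81P50, 33C45.

## 1 Introduction

The factorial moments

$$F_n=\langle (b^\dagger)^nb^n\rangle=\mathbb E(K)_{\underline n},\qquad K=b^\dagger b,$$

give the $n$-fold coincidence rates of an optical mode. For Gaussian light they are explicit polynomials in five real parameters, but a small parameter error can cause a large relative error in $F_n$. We ask how many copies $N$ give uniform relative accuracy when only a floor $\langle K\rangle\ge a$ is known. Put $\gamma_a=1+a^{-1}$.

Schubr [9] answered this for centered states and reached three conclusions. The budget is $\gamma_a^2n^2$ for every $n\ge2$. Heterodyne is optimal in order except at degree one, where it loses a factor $\gamma_a$. Finally, the critical risk is not a degree-independent function of the resource scale.

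All three conclusions change when the mean field is unknown. The relevant scales are

$$x_j=\gamma_a^{\,j}\,\frac{(n+n^2/a)^2}{N},\qquad j=0,1,2.\tag{1}$$

For $n\ge2$, unrestricted measurements are governed by $x_1$ and Wigner-positive measurements by $x_2$. The centered budget therefore extends to the full family exactly when $n/a$ stays bounded. The advantage $\gamma_a$ returns at every degree $n\ge2$, and it needs no joint measurement. As $a\to0$, one explicit curve gives the collective critical risk at all these degrees.

The cause is interference. A mean field $\sqrt a$ and a squeeze of size $a/\xi_n^2$ cancel the leading $n$-photon amplitude. What remains of $F_n$ is proportional to a fluctuation occupation of order $a^2/n^2$, and this yields the lower bounds. The matching upper bounds require a proof that no Gaussian state, at any degree, cancels more deeply.

**Prior work and increment.** Formulas for Gaussian photon moments are known [2], as are the Hermite amplitudes of displaced squeezed states [4]. Lemonde, Didier and Clerk [7] give the weak-field optimum $F_2/F_1^2\approx4F_1$, which is the case $n=2$ of (9) below. Hotter et al. [6] prove $\sqrt{g^{(3)}}+3\sqrt{g^{(2)}}\ge2$ for Gaussian mixtures, where $g^{(n)}=F_n/F_1^n$, so these two orders cannot be suppressed together. Those results concern low degrees and do not address copy counts. Chen et al. [3] separate Wigner-positive from general measurements in multimode tomography, using the simulation principle of Mari and Eisert [8]. We use the same principle.

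From [9] we take the insertion coefficients, the rank-one majorant, the two-point inequality, the thermal pair and the reduction of squeezing to a Poisson count. Our observable is the orthogonal-copy average of [9, 10], restricted to directions that preserve the mean. The degree comparison in [9] rests on positive Wick coefficients and is false for displaced states. Its replacement, the hard families at the Hermite edge and the resulting minimax laws are the contributions here. Section 7 uses the classical constant-risk Bayes method [5].

## 2 Model and principal results

For a single-mode Gaussian state write

$$\alpha=\langle b\rangle,\qquad m=\langle K\rangle,\qquad t=m-|\alpha|^2,\qquad c=\langle b^2\rangle-\alpha^2,\qquad r=|c|.$$

The physical domain is $t\ge0$, $r^2\le t(t+1)$. Normally ordered moments have generating function

$$G(X,Y)=\langle e^{Xb^\dagger}e^{Yb}\rangle=\exp\{\bar\alpha X+\alpha Y+\bar cX^2/2+cY^2/2+tXY\}.\tag{2}$$

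Hence

$$F_n=(n!)^2[X^nY^n]G=\sum_{j=0}^n\binom nj^2j!\,t^j|h_{n-j}|^2,\qquad \sum_l h_l\frac{Y^l}{l!}=e^{\alpha Y+cY^2/2}.\tag{3}$$

This is positive when $m>0$. The amplitudes satisfy $h_l=\alpha h_{l-1}+(l-1)ch_{l-2}$.

A procedure measures $N$ copies and returns a real decision $\widehat F$, possibly biased. Its risk is

$$\sup_{m\ge a}\ \mathbb E\big(\widehat F/F_n-1\big)^2,\tag{4}$$

with the supremum over all physical $(\alpha,t,c)$ above the floor. We minimize (4) over four classes.

- $R_Q$ allows every collective POVM.
- $R_S$ assigns each copy in advance to photon counting or to heterodyne.
- $R_W$ allows POVMs with nonnegative Wigner functions. Their outcomes are state-independent randomizations of $N$ draws from the Wigner density. Adaptive and collective Gaussian measurements belong to this class [3, 8].
- $R_H$ allows only heterodyne. A record $Z$ is complex Gaussian with mean $\alpha$, $\mathbb E|Z-\alpha|^2=t+1$ and $\mathbb E(Z-\alpha)^2=c$.

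Both $R_S$ and $R_W$ lie between $R_Q$ and $R_H\le1$.

Let $\xi=\xi_n$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_n$. The zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Interlacing shows that $\xi_n$ increases strictly. The Frobenius norm and the row sums give

$$n-1\le\xi_n^2\le4n.\tag{5}$$

**Theorem 2.1 (Uniform copy budgets).** *There are universal $c_0,C_0>0$ such that, for all $a>0$, $N\ge1$ and $n\ge2$,*

$$c_0\min(1,x_1)\le R_Q\le R_S\le\min(1,C_0x_1),\tag{6}$$

$$c_0\min(1,x_2)\le R_W\le R_H\le\min(1,C_0x_2).\tag{7}$$

**Theorem 2.2 (Endpoints).** *In the same range,*

$$R_Q\le1-e^{-C_0x_1},\qquad R_H\le1-e^{-C_0x_2}.\tag{8}$$

*Along any sequence in that range, $R_Q\to1$ if and only if $x_1\to\infty$. Each of $R_W,R_H$ tends to one if and only if $x_2\to\infty$. In particular, if $a\to0$ and $n^4/a^3\ll N\ll n^4/a^4$, then $R_S\to0$ while $R_W\to1$.*

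**Theorem 2.3 (Deepest cancellation).** *Every single-mode Gaussian state with $m>0$ satisfies $F_n/F_{n-1}\ge m^2/[6000(1+m)]$ for all $n\ge2$. As $a\to0$, uniformly in $n\ge2$,*

$$\inf_{m\ge a}\frac{F_n}{F_{n-1}}=(1+o(1))\,\frac{n^2a^2}{\xi_n^4}.\tag{9}$$

**Theorem 2.4 (Exact critical risk).** *Let $a\to0$, let $n\ge2$ vary arbitrarily, and suppose $Na^3/\xi_n^8\to\lambda\in(0,\infty)$. Then*

$$R_Q\longrightarrow\big(1+\sqrt{8\lambda}\,\big)^{-2}.\tag{10}$$

Sections 3 and 4 prove the finite-copy upper bounds, and Sections 5 and 6 the lower bounds. Sections 7 and 8 establish the sharp constants. Throughout, $C$ is a universal constant, and implied constants never depend on $n$.

## 3 A global variance bound

### 3.1 Degree comparison with cancellation

Define finitely supported vectors

$$\phi_k(j)=\binom kj\sqrt{j!\,t^j}\;h_{k-j},\qquad 0\le j\le k.$$

By (2), $\langle(b^\dagger)^kb^l\rangle=\langle\phi_k,\phi_l\rangle$, so $F_k=\|\phi_k\|^2$. Fix $n\ge2$. Put $\beta_u=(n)_{\underline u}\sqrt{F_{n-u}/F_n}$ for $0\le u\le n$, and $\beta_u=0$ for $u>n$. By Cauchy–Schwarz, the insertion coefficients satisfy

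$$B_{u,v}:=(n!)^2[X^nY^n]X^uY^vG=(n)_{\underline u}(n)_{\underline v}\langle\phi_{n-u},\phi_{n-v}\rangle,\qquad |B_{u,v}|\le F_n\beta_u\beta_v.\tag{11}$$

We control $\beta_u$ through three observations.

First, let $J\in\{0,\dots,n\}$ have law $|\phi_n(j)|^2/F_n$. Iterating the identity $\sqrt j\,\phi_k(j)=k\sqrt t\,\phi_{k-1}(j-1)$ gives

$$\mathbb E(J)_{\underline u}=t^u\beta_u^2\le n^u.\tag{12}$$

Since $(\mathbb EJ)^2\le\mathbb EJ+\mathbb EJ(J-1)$, it follows that

$$\beta_1^2\le t^{-1/2}\beta_1+\beta_2\qquad(t>0).\tag{13}$$

Second, the amplitude recurrence gives

$$(1-j/k)\phi_k(j)=\alpha\phi_{k-1}(j)+(k-1)c\,\phi_{k-2}(j).$$

Solve for the last term, take norms and set $k=n-u$. The result is

$$r\beta_{u+2}\le|\alpha|\beta_{u+1}+n\beta_u.\tag{14}$$

Third, let $1\le l\le n$. As a polynomial in $\alpha$, $h_l$ has degree $l$ and derivative $lh_{l-1}$. Its zeros are $\sqrt{-c}$ times those of $\mathrm{He}_l$, so they have modulus at most $\xi\sqrt r$. If $\Delta=|\alpha|-\xi\sqrt r>0$, the logarithmic derivative gives $|h_l|\ge\Delta|h_{l-1}|$. Then $|\phi_k(j)|\ge\Delta|\phi_{k-1}(j)|$ for each $j$. Hence, for either sign of $\Delta$,

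$$\sqrt{F_k/F_{k-1}}\ge|\alpha|-\xi\sqrt r\qquad(1\le k\le n).\tag{15}$$

**Lemma 3.1.** *Let $m>0$ and $\Lambda=6000n^2/(m+nt)$. Then*

$$\beta_u^2\le\gamma_m\Lambda^u\quad(u\ge1),\qquad \beta_2\le\sqrt\Lambda\,\beta_1+\Lambda.\tag{16}$$

The factor $\gamma_m=1+m^{-1}$ is the cost of cancellation. It appears only once, however many degrees are removed.

*Proof.* If $nt\ge|\alpha|^2$, then $m+nt\le3nt$. Thus (12) gives $\beta_u^2\le\Lambda^u$, which implies both claims.

Otherwise put $\ell=n/|\alpha|$. Now $m\le2|\alpha|^2$ and $m+nt\le3|\alpha|^2$, so $\sqrt\Lambda\ge44\ell$. If $\xi\sqrt r\le|\alpha|/2$, then (15) gives $\beta_u\le(2\ell)^u$, and both claims follow again.

In the remaining case (5) gives $1/r\le16n/|\alpha|^2$. Inequality (14) becomes

$$\beta_{u+2}\le16\ell\beta_{u+1}+16\ell^2\beta_u,$$

and $u=0$ gives the second claim. Physicality gives $1/t\le(1+m)/r^2\le512\gamma_m\ell^2$. By (13),

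$$\beta_1^2\le(23\sqrt{\gamma_m}+16)\ell\beta_1+16\ell^2,$$

so $\beta_1\le43\sqrt{\gamma_m}\,\ell$. Since $\beta_0=1$ and $16\cdot44+16\le44^2$, induction yields $\beta_u\le\sqrt{\gamma_m}(44\ell)^u$. □

The case $u=1$ proves the first assertion of Theorem 2.3.

### 3.2 The observable and its variance

Let $\omega$ be uniform on $\{\omega\in\mathbb R^N:\sum\omega_i=\sum\omega_i^2=1\}$. The mode $b(\omega)=\sum\omega_ib_i$ has the same parameters $(\alpha,t,c)$ as one copy. Therefore

$$T_n=\mathbb E_\omega\,(b(\omega)^\dagger)^nb(\omega)^n$$

is unbiased for $F_n$. It is a direct sum of finite Hermitian matrices over the total-photon sectors, and we measure it spectrally. It is bounded by the $n$th power of the total photon number, so all its moments in Gaussian states are finite.

For heterodyne put $Z(\omega)=\sum\omega_iZ_i$ and use the unbiased statistic

$$T_n^H=\mathbb E_\omega\,(n!)^2[X^nY^n]\exp\{X\overline{Z(\omega)}+YZ(\omega)-XY\}.$$

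Let $s=\omega\cdot\omega'$ for independent directions. For $N\ge2$, $s=1/N+(1-1/N)\nu$, where $\nu$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. The odd moments of $\nu$ vanish, and $\mathbb E\nu^{2j}\le(2j-1)!!/(N-1)^j$, with equality at $j=1$. With $g$ standard normal, binomial expansion gives

$$\mathbb Es=\mathbb Es^2=1/N,\qquad 0\le\mathbb Es^k\le\mathbb E\big(1/N+g/\sqrt N\big)^k.\tag{17}$$

This also holds for $N=1$, where $s=1$.

The joint ordered generating function of two directions is $G(X,Y)G(X',Y')e^{s\Gamma}$, with

$$\Gamma=\bar cXX'+\sigma XY'+(t+1)YX'+cYY'.$$

Here $\sigma=t$ for $T_n$ and $\sigma=t+1$ for $T_n^H$. In either case the variance is the finite sum

$$\sum_{k\ge1}A_k\,\mathbb Es^k,\qquad A_k=\frac{(n!)^4}{k!}[X^nY^nX'^nY'^n]\,G(X,Y)G(X',Y')\Gamma^k.\tag{18}$$

### 3.3 Majorization and shrinkage

Put $\epsilon=\sqrt{\sigma/(t+1)}\le1$. By physicality, the coefficients of $\Gamma$ are bounded in modulus by those of $(t+1)(Y+\epsilon X)(X'+\epsilon Y')$. Then (11) gives

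$$\frac{|A_k|}{F_n^2}\le\frac{(t+1)^k}{k!}\Big(\sum_{u=0}^k\binom ku\epsilon^u\beta_u\beta_{k-u}\Big)^2.\tag{19}$$

By Lemma 3.1, the product $\epsilon^u\beta_u\beta_{k-u}$ is at most $\sqrt{\gamma_m}\Lambda^{k/2}$ when $u=0$. For $u\ge1$ it is at most $\epsilon\gamma_m\Lambda^{k/2}$. For the quantum observable, $\epsilon^2=t/(t+1)\le1/\gamma_m$, and this is the source of its advantage. Moreover

$$4(t+1)\Lambda\le L:=24000\,(n+n^2/a)\qquad(m\ge a).$$

Taking $j=1$ for $T_n$ and $j=2$ for $T_n^H$, we obtain

$$|A_k|/F_n^2\le\gamma_a^{\,j}L^k/k!.\tag{20}$$

By (17), (18) and convexity, the relative variance is at most

$$\gamma_a^{\,j}\big(e^{L/N+L^2/(2N)}-1\big)\le e^{\gamma_a^{\,j}L^2/N}-1=:v.$$

Dividing the statistic by $1+v$ gives risk at most $v/(1+v)$. This proves (8), and hence the upper bounds on $R_Q$ and $R_H$ in Theorem 2.1.

## 4 A single-copy estimator

We prove $R_S\le Cx_1$. For $a\ge1$ this follows from $R_S\le R_H$ and $x_2\le2x_1$. Let $a<1$, so that $x_1\ge n^4/(a^3N)$. We may assume that $x_1$ is below a small universal constant, since the zero decision covers the other case.

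Count photons on $\lfloor N/2\rfloor$ copies and heterodyne the rest. Let $\widehat m$ and $\widehat\alpha$ be the two sample means. Let $\widehat c$ be the sample mean of $(Z_i-\widehat\alpha)^2$, and put $\widehat t=\widehat m-|\widehat\alpha|^2$. The decision $\widehat F$ is the polynomial (3) at these values, whether or not they are physical.

Write $\delta_\alpha,\delta_c,\delta_t$ for the errors. Substitution multiplies $G$ by

$$\exp\{\bar\delta_\alpha X+\delta_\alpha Y+\bar\delta_cX^2/2+\delta_cY^2/2+\delta_tXY\}.$$

Expand this factor and apply (11) and (16). A monomial costs one factor $\sqrt{\gamma_m}$ if it contains $X$, and another if it contains $Y$. So, for every outcome,

$$|\widehat F/F_n-1|\le e^V-1,\qquad V=2\sqrt{\gamma_m\Lambda}\,|\delta_\alpha|+\sqrt{\gamma_m}\,\Lambda|\delta_c|+\gamma_m\Lambda|\delta_t|.\tag{21}$$

Put $t_\pm=t\pm r$, and let $\alpha_\pm$ be the components of $\alpha$ along the principal axes of the covariance. The photon count has generating function

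$$\mathbb E(1+z)^K=\sum_kF_k\frac{z^k}{k!}=\prod_\pm(1-zt_\pm)^{-1/2}\exp\frac{z\alpha_\pm^2}{1-zt_\pm}.$$

For $r\le t$ this is the classical formula for a Gaussian quadratic form. It extends to all states because the coefficients are polynomials in the parameters.

We have $|t_\pm|\le2(1+m)$ and $t_+^2+t_-^2\le4m(1+m)$. Consequently

$$\log\mathbb Ee^{y(K-m)}\le Cm(1+m)y^2\qquad\text{for }|y|\le\frac1{8(1+m)}.$$

Also $\delta_t=\widehat m-m-2\Re(\bar\alpha\delta_\alpha)-|\delta_\alpha|^2$. Gaussian moment bounds and the moment form of Bernstein's inequality [1, Chapter 2] now give, for all $k\ge1$,

$$\|\delta_\alpha\|_k\le C\sqrt{\frac{k(1+m)}N},\qquad \|\delta_c\|_k\le\frac{Ck(1+m)}{\sqrt N},\qquad \|\delta_t\|_k\le Ck\Big(\sqrt{\frac{m(1+m)}N}+\frac{1+m}N\Big).$$

Since $\Lambda\le Cn^2/m$ and $\gamma_m\le2/a$,

$$\|V\|_k\le Ck\big(n^2\gamma_m^{3/2}/\sqrt N+n^2\gamma_m^2/N\big)\le C'k\sqrt{x_1}.$$

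Thus $\|e^V-1\|_2\le\sum_{k\ge1}(2C'k\sqrt{x_1})^k/k!=O(\sqrt{x_1})$ for small $x_1$. With (21), this proves the upper bound in (6).

## 5 Hard alternatives

Suppose two states have targets $f_0$ and $f_1\ge(1+d)f_0$, and their outcome laws are within total variation $\eta<1$. Then the larger of their two risks is at least

$$(1-\eta)\Big(\frac d{2+d}\Big)^2.\tag{22}$$

This is [9, (19)]. Under the prior weights $f_i/(f_0+f_1)$, every decision has average loss at least $(f_1-f_0)^2/(f_1+f_0)^2$. One integrates this over the common part of the two laws.

We use the squeezed vacua $|\zeta\rangle=(1-|\zeta|^2)^{1/4}e^{\zeta(b^\dagger)^2/2}|0\rangle$, $|\zeta|<1$. They have $c=\zeta/(1-|\zeta|^2)$ and $t=|\zeta|^2/(1-|\zeta|^2)$. With $\delta=|\zeta-\zeta'|/|1-\bar\zeta\zeta'|$, their squared overlap is $\sqrt{1-\delta^2}$. Every measurement on $N$ copies therefore has

$$\mathrm{TV}\le\delta\sqrt N.\tag{23}$$

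### 5.1 Thermal and coherent pairs

Take thermal states with means $a$ and $ae^\kappa$, where $\kappa=\eta/\sqrt N$. They commute, and their relative entropy has $\kappa$-derivative $a(e^\kappa-1)/(1+ae^\kappa)\le\kappa$. Pinsker's inequality gives $\mathrm{TV}\le\eta$. The target ratio is $e^{n\kappa}\ge1+\eta n/\sqrt N$.

Next displace $|0\rangle$ and $|\zeta\rangle$ by $\sqrt a$, with $\zeta=\eta/\sqrt N$. Again $\mathrm{TV}\le\eta$. All terms of $h_n$ are nonnegative here, so the target ratio is at least

$$\Big(1+\binom n2\frac\zeta a\Big)^2\ge1+\frac{\eta n^2}{2a\sqrt N}.$$

Choosing the better pair, we find that (22) bounds $R_Q$ from below, at every floor, with

$$d=\eta\sqrt{x_0}/3.\tag{24}$$

### 5.2 The target near the largest Hermite zero

Let $a\le1$ and $r_0=a/\xi^2$. Introduce coordinates $w\in\mathbb C$ and $\tau\ge0$ by

$$\alpha=\sqrt a,\qquad c=-r_0+2a^{3/2}\xi^{-4}w,\qquad t=r_0^2\tau.$$

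Every physical state of this form has $m\ge a$. At $w=0$ the amplitudes are $h_l^0=r_0^{l/2}\mathrm{He}_l(\xi)$. They are positive for $l<n$ and vanish at $l=n$. Put $S=(nr_0h^0_{n-1})^2$.

**Lemma 5.1.** *There is a polynomial $E$, whose coefficients are nonnegative and at most those of $e^{\bar w+w+\tau}$, such that*

$$F_n/S=|w|^2+\tau+\sqrt a\,E(\bar w,w,\tau).\tag{25}$$

*Proof.* Put $D=\sqrt a/r_0$. The amplitude recurrence gives $(l-1)h^0_{l-2}\le Dh^0_{l-1}$ for $2\le l\le n$, with equality at $l=n$. Hence

$$(n)_{\underline u}h^0_{n-u}=nh^0_{n-1}D^{u-1}q_u,\qquad q_0=0,\quad q_1=q_2=1,\quad0\le q_u\le1,$$

where $q_u=0$ for $u>n$. The function $G$ is its value at $w=\tau=0$ multiplied by

$$\exp\{D^{-2}(\sqrt a\,\bar wX^2+\sqrt a\,wY^2+a\tau XY)\}.$$

Extracting the coefficient gives

$$\frac{F_n}S=\sum_{i,j,k\ge0}a^{(i+j)/2+k-1}\,q_{2i+k}\,q_{2j+k}\,\frac{\bar w^iw^j\tau^k}{i!\,j!\,k!}.$$

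The indices $(1,1,0)$ and $(0,0,1)$ contribute $|w|^2+\tau$. Since $q_0=0$, every other nonzero term carries a power of $a$ that is at least $1/2$. □

### 5.3 A pair for Wigner-positive measurements

Let $a\le1/4$ and $w=0$. Compare the physical states $t=r_0^2$ and $t=r_0^2+\kappa$, where $\kappa=\eta/(2\sqrt N)$.

Their Wigner densities share a mean and principal axes. The principal variances $(t+\frac12\pm r_0)/2$ are at least $1/8$, and each increases by $\kappa/2$. A relative variance increase $y$ costs relative entropy at most $y^2/4$. One Wigner draw therefore has relative entropy at most $8\kappa^2$, and Pinsker's inequality gives $\mathrm{TV}\le\eta$ for $N$ draws.

By Lemma 5.1, the first target is at most $3S$, and the second exceeds it by at least $S\kappa/r_0^2$. So (22) bounds $R_W$ from below with

$$d=\frac{\eta\,\xi^4}{6a^2\sqrt N}\asymp\eta\sqrt{x_2}.\tag{26}$$

### 5.4 A pure family for arbitrary measurements

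Choose $\zeta_0\in(-1,0)$ with $\zeta_0/(1-\zeta_0^2)=-r_0$. For bounded $z\in\mathbb C$ and small $a$, put $\zeta=2a^{3/2}\xi^{-4}z$. Obtain $\psi_z$ from $|\zeta\rangle$ by applying the squeeze $b\mapsto(b+\zeta_0b^\dagger)/\sqrt{1-\zeta_0^2}$ and then displacing by $\sqrt a$. Neither operation depends on $z$. The parameters of $\psi_z$ are

$$t=\frac{|\zeta_0+\zeta|^2}{(1-\zeta_0^2)(1-|\zeta|^2)},\qquad c+r_0=\frac{\zeta+\zeta_0^2\bar\zeta+2\zeta_0|\zeta|^2}{(1-\zeta_0^2)(1-|\zeta|^2)}.$$

Here $\zeta_0=-r_0(1+O(a^2))$ and $\zeta/r_0=2\sqrt a\,z/\xi^2$. Thus $w=z+O(a^2)$ and $\tau=1+O(\sqrt a)$, and Lemma 5.1 gives

$$F_n(\psi_z)/S=1+|z|^2+O(\sqrt a).\tag{27}$$

These expansions hold together with their first derivatives on bounded sets of $z$, uniformly in $n$.

Hence there is a universal $a_0\le1/4$ with the following property. For $a\le a_0$, the left side of (27) is at most $3$ at $z=1$ and has derivative at least $1$ on $[1,2]$. Compare $z=1$ with $z=1+\kappa$, where

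$$\kappa=\min\Big(1,\frac{\xi^4}{8a^{3/2}\sqrt N}\Big).$$

By (23), $\mathrm{TV}\le1/2$. Then (22) with $d=\kappa/3$ gives $R_Q\ge\kappa^2/98$, which has order $\min(1,x_1)$.

For $a\le a_0$, this bound and (26) with $\eta=1/2$ are the lower bounds of Theorem 2.1. For $a>a_0$, the three scales in (1) are comparable and (24) suffices. Theorem 2.1 is proved.

## 6 Collapse and its converse

By (8), a risk can tend to one only if its scale diverges. For the other direction, pass to a subsequence on which $a$ is bounded below or tends to zero.

If $a$ is bounded below, divergence of $x_1$ or $x_2$ forces $x_0\to\infty$. Then (22) and (24) give $\liminf R_Q\ge1-\eta$ for every $\eta\in(0,1)$. So all four risks tend to one.

If $a\to0$ and $x_2\to\infty$, the same argument with (26) gives $R_W\to1$, and hence $R_H\to1$.

If $a\to0$ and $x_1\to\infty$, then $Na^3/\xi^8\to0$. Compare $\psi_0$ with $\psi_z$ for fixed $z$. By (23) their total variation vanishes, and by (27) their target ratio tends to $1+|z|^2$. Letting $|z|\to\infty$ in (22) gives $R_Q\to1$. This completes Theorem 2.2.

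## 7 The affine Poisson decision problem

**Theorem 7.1.** *Fix $\mu>0$. From $U\sim\mathrm{Pois}(v)$, $v\ge0$, estimate $f(v)=1+v/\mu$ under squared relative loss. The minimax risk is $(1+2\sqrt\mu)^{-2}$, and it is a limit of Bayes risks of compactly supported priors.*

*Proof.* Put $p=2\sqrt\mu/(1+2\sqrt\mu)$ and consider the rule $p(1+U/\mu)+2(1-p)$. With $\theta=1/f(v)$, its squared relative bias and relative variance sum to

$$(1-p)^2(2\theta-1)^2+p^2\,\frac{\theta(1-\theta)}\mu=(1-p)^2.\tag{28}$$

Take the proper prior $\pi$ whose density is proportional to $f(v)^2$ times the gamma density with shape $\sqrt\mu/2$ and rate $1/(2\sqrt\mu)$. The factor $f^2$ cancels the weight in the loss. The Bayes rule is therefore $f$ evaluated at the gamma posterior mean:

$$1+\frac p\mu\Big(U+\frac{\sqrt\mu}2\Big)=p\Big(1+\frac U\mu\Big)+2(1-p).$$

This Bayes rule has constant risk, so it is minimax.

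The restriction of $\pi$ to $[0,M]$ has unnormalized Bayes risk

$$\sum_j\min_y\int_0^M(y/f(v)-1)^2\,\Pr\nolimits_v\{U=j\}\,\pi(dv).$$

Each summand increases with $M$. It converges to its untruncated value because the three coefficients of the quadratic in $y$ converge. Monotone convergence proves the last assertion. □

## 8 The exact critical risk

Throughout this section $a\to0$, the degree $n\ge2$ varies arbitrarily, and $r_0=a/\xi^2$.

### 8.1 The largest zero is extremal

For any state with $m\ge a$, define

$$\theta=n^2r_0^2\,F_{n-1}/F_n=r_0^2\beta_1^2.$$

We have $\gamma_m=O(1/a)$ and $\Lambda=O(n^2/a)$. Lemma 3.1 and (5) then show that $\theta$ is bounded.

**Lemma 8.1.** *Along any sequence of states with $m\ge a$ and $\theta\to\theta_0$, we have $\theta_0\le1$ and*

$$\limsup\ \frac{a^3}{\xi^8}\,\frac{|B_{0,2}|^2}{F_n^2}\le\theta_0(1-\theta_0).\tag{29}$$

*Proof.* If $\theta_0=0$, then $\beta_1=o(n/a)$. The second bound in (16) gives $|B_{0,2}|/F_n\le\beta_2=o(n^2a^{-3/2})$, as required.

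Let $\theta_0>0$, so that $\beta_1\asymp n/a$ and $F_n/F_{n-1}=O(a^2)$. By (12), $t=O(a^2)$, and hence $|\alpha|^2\ge(1-o(1))a$. Now (15) forces

$$r\ge(1-o(1))|\alpha|^2/\xi^2\ge(1-o(1))r_0.$$

Physicality gives $t\ge(1-o(1))r_0^2$, and therefore $\mathbb EJ=t\beta_1^2\ge\theta_0-o(1)$.

Since $n=o(|\alpha|\beta_1)$, inequality (14) gives

$$\beta_2\le(1+o(1))\,\xi^2\beta_1/\sqrt a=o(\beta_1^2).$$

In particular $a^3\xi^{-8}\beta_2^2\le\theta_0+o(1)$. By (13), $t\beta_1^2\le1+o(1)$. It follows that $t=O(a^2/n^2)$ and $\mathbb EJ(J-1)=t^2\beta_2^2\to0$. Thus

$$\Pr\{J=0\}\le\mathbb E(J-1)^2=1-\mathbb EJ+\mathbb EJ(J-1)\le1-\theta_0+o(1),$$

which also proves $\theta_0\le1$.

Finally, separate the coordinate $j=0$ in $\langle\phi_n,\phi_{n-2}\rangle$. The other coordinates of $\phi_{n-2}$ have squared norm at most $\sum_jj|\phi_{n-2}(j)|^2=(n-2)^2tF_{n-3}$, read as zero when $n=2$. So

$$|B_{0,2}|/F_n\le\sqrt{\Pr\{J=0\}}\;\beta_2+\sqrt t\,\beta_3.$$

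By (16), the last term is $O(n^2/a)=o(\xi^4a^{-3/2})$. This proves (29). □

The lemma shows that $\sup_{m\ge a}\theta\le1+o(1)$, which is the lower bound in (9). The state $\psi_0$ has $F_n=(1+o(1))S$ and $F_{n-1}\ge(h^0_{n-1})^2$, so it attains that bound. Theorem 2.3 is proved.

### 8.2 A globally attaining decision

Assume now that $Na^3/\xi^8\to\lambda$, and put $\mu=2\lambda$. Then $N\asymp n^4/a^3$ and $L^2/N=O(a)$. The error terms below are uniform over $m\ge a$.

By (17) and (20), the terms $k=1$ and $k\ge3$ of (18) contribute $O(\gamma_aL/N+\gamma_aL^4/N^2)=O(a)$ to the relative variance of $T_n$.

In $A_2$, the monomial $(YX')^2$ contributes $(t+1)^2|B_{0,2}|^2/2$. By the majorization in Section 3.3, the other monomials contribute at most

$$\tfrac12F_n^2(t+1)^2\big[(\beta_2+2\epsilon\beta_1^2+\epsilon^2\beta_2)^2-\beta_2^2\big]$$

in modulus. From (12) and (16),

$$(t+1)\beta_2\le\sqrt{\gamma_a}\,L,\qquad(t+1)\epsilon\beta_1^2\le\sqrt{n\gamma_aL},\qquad(t+1)\epsilon^2\beta_2=t\beta_2\le n.$$

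The first bound is $O(\sqrt N)$ and the other two are $o(\sqrt N)$. The last also lets us drop the factor $t+1$ from the main term. Hence

$$\frac{\operatorname{Var}T_n}{F_n^2}=\frac{|B_{0,2}|^2}{2NF_n^2}+o(1).\tag{30}$$

At degree $n-1$, the insertion coefficients are bounded by

$$F_n\beta_{u+1}\beta_{v+1}/n^2\le F_n\gamma_m\Lambda^{1+(u+v)/2}/n^2.$$

The argument of Section 3.3 then gives

$$\frac{\operatorname{Var}(n^2r_0^2T_{n-1})}{F_n^2}\le(r_0^2\gamma_m\Lambda)^2\big(e^{L^2/N}-1\big)=O(a).$$

With $p$ as in Theorem 7.1, measure the single number-preserving observable

$$\widehat F=p\,T_n+2(1-p)\,n^2r_0^2\,T_{n-1}.$$

Its relative bias is $(1-p)(2\theta-1)$. Standard deviation is a seminorm on Hermitian observables, so the second summand changes the relative variance by $o(1)$.

Every sequence of states has a subsequence on which $\theta$ converges. Along it, (28)–(30) bound the limiting risk by $(1-p)^2$. Therefore $\limsup R_Q\le(1+\sqrt{8\lambda})^{-2}$.

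### 8.3 The matching lower bound

Use the states $\psi_z$ of Section 5.4. Give $v=\mu|z|^2$ a compactly supported prior, and give $z$ an independent uniform phase.

Clipping $\widehat F/S$ to a fixed compact interval that contains all normalized targets cannot increase the loss. By (27), replacing the normalized target by $1+|z|^2=f(v)$ then changes the Bayes risk by $o(1)$.

The known squeeze and displacement can be absorbed into the measurement. This leaves

$$|\zeta\rangle^{\otimes N}=(1-|\zeta|^2)^{N/4}\exp\Big\{\frac\zeta2\sum_i(b_i^\dagger)^2\Big\}|0\rangle.$$

Its $2j$-photon component is a multiple of a unit vector that does not depend on $\zeta$. The loss is now independent of the phase. Averaging over the phase gives a mixture of these orthonormal vectors, with weights

$$(1-|\zeta|^2)^{N/2}\,\frac{(N/2)^{\overline j}}{j!}\,|\zeta|^{2j}.$$

Every POVM on this mixture is a randomization of $j$.

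Since $N\to\infty$ and $N|\zeta|^2/2\to v$, the weights converge to those of $\mathrm{Pois}(v)$. By Scheffé's lemma the convergence is in total variation. The loss is bounded, so $\liminf R_Q$ is at least the Poisson Bayes risk of the chosen prior. Theorem 7.1 gives $\liminf R_Q\ge(1+\sqrt{8\lambda})^{-2}$, which completes Theorem 2.4.

## 9 Interpretation

For $n\ge2$ and $a\le1$, the copy budgets have the following orders.

| Family | Arbitrary measurements | Wigner-positive measurements |
|---|---|---|
| Centered Gaussian states [9] | $n^2/a^2$ | $n^2/a^2$ |
| All Gaussian states | $n^4/a^3$ | $n^4/a^4$ |

The extra factor $n^2$ already appears near a coherent state. The extra powers of $1/a$ come from cancellation at a Hermite zero.

Both effects need the mean field to carry nearly all the photons. Suppose the stronger promise $t\ge a$ is available. Then (12) can replace Lemma 3.1 in (19), and the relative variance is at most $e^{16\gamma_a^2n^2/N}-1$ for both statistics. Under that promise the centered order holds with arbitrary displacement.

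As $a\to0$, a limiting collective risk $R\in(0,1)$ corresponds to

$$N\sim\big(R^{-1/2}-1\big)^2\,\frac{\xi_n^8}{8a^3}.$$

The factor $\xi_n^8$ equals $1$, $81$ and $(3+\sqrt6)^4\approx882$ for $n=2,3,4$. It is asymptotic to $256n^4$, since $\xi_n^2\sim4n$ [11]. Degree enters the critical risk only through this factor, because near its zero every target has the same shape $1+|z|^2$.

The exact limit is proved only for unrestricted measurements. The critical values of $R_S$, $R_W$ and $R_H$ are not determined here, and the constants in Theorem 2.1 have not been optimized.
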